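# A Short Proof of Global Convergence for the Modulus-Based Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma solve a smoothed modulus equation $F(x)=0$ for the linear complementarity problem by a Levenberg-Marquardt method with a non-monotone line search. They prove that the method either stops or satisfies $\liminf_k\|J_k^TF_k\|=0$. We give a short, direct and self-contained proof, with a misprint in their full-step test corrected. For any matrix, any starting point and any fixed smoothing parameter, the proof yields the stronger conclusion $\sum_k\|J_k^TF_k\|^4<\infty$. Hence $J_k^TF_k\to0$ on every infinite run, and the test $\|J_k^TF_k\|\le\varepsilon$ with $\varepsilon>0$ is met within $O(\varepsilon^{-4})$ iterations.

**AMS subject classifications:** 90C33, 65K05, 65H10

**Key words:** Linear complementarity problem, Levenberg-Marquardt method, non-monotone line search, global convergence, iteration complexity.

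## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for vectors $z,w\in\mathbb R^n$ with

$$w=Mz+q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0. \tag{1.1}$$

Its theory and applications are described in [1]. The modulus approach of van Bokhoven [2], developed into a family of splitting iterations by Bai [3], replaces (1.1) by an absolute value equation. El Foutayeni et al. [4] approximated this equation by a smooth one, $F(x)=0$.

Huang and Ma [5] applied the Levenberg-Marquardt method to the smooth equation, using the non-monotone line search of Li and Fukushima [6]. Zhou [7] had used a related line search for a modified Levenberg-Marquardt method. Let $F_k$ and $J_k$ be the residual and the Jacobian at the $k$th iterate. The main result of Huang and Ma, [5, Theorem 4.1], states that their algorithm either terminates or satisfies

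$$\liminf_{k\to\infty}\|J_k^TF_k\|=0. \tag{1.2}$$

Their proof is the only one of this theorem known to us. It first shows that $\|F_k\|$ converges and treats separately the runs in which the full-step test succeeds infinitely often. It then assumes that (1.2) fails, deduces that the step lengths $\alpha_k$ tend to zero, and bounds the directions from above and from below to reach a contradiction.

Worst-case complexity analysis follows a more direct pattern: bound the step length from below, then sum the decreases. Grapiglia and Sachs [8, 9] used this pattern for non-monotone Armijo rules, and Ahookhosh, Fleming and Vuong [10] used it for a Levenberg-Marquardt method. Grapiglia and Chorobura [11] analysed the complexity of derivative-free non-monotone line searches for a class of methods that includes a spectral residual method. We borrow this pattern, but these results do not apply to the algorithm of [5] as they stand. In particular, [9] assumes that the direction is bounded by a fixed multiple of the gradient norm. The analysis in [10] assumes a bounded level set and bounds the damping parameter from below through the stopping tolerance.

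Our simplification is to estimate the product $\alpha_k\|F_k\|$ rather than $\alpha_k$. For a fixed smoothing parameter, and with no assumption on $M$, we show that

$$\sum_k\big(\alpha_k\|F_k\|\big)^2<\infty\qquad\text{and}\qquad \alpha_k\|F_k\|\ge c\,\|J_k^TF_k\|^2 \tag{1.3}$$

for a constant $c>0$. Both statements cover full steps and backtracked steps alike, and together they give the theorem at once. No argument by contradiction, classification of runs or convergence lemma for sequences is needed. Nor do we need a uniform positive lower bound on the residual, the direction, the step length or the damping parameter.

Section 2 fixes the notation and the smooth equation. Section 3 gives a Taylor estimate and states the algorithm, including the correction of one misprint in [5]. Section 4 proves (1.3) and the theorem, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Scalar functions act on vectors componentwise.

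The pairs $z,w\ge0$ with $z^Tw=0$ are exactly those of the form $z=|x|+x$, $w=|x|-x$ with $x\in\mathbb R^n$. This substitution turns (1.1) into

$$(M+I)x+(M-I)|x|+q=0.$$

Following [4, 5], fix $r>0$ and replace $|u|$ by $\varphi(u)=\sqrt{u^2+e^{-r}}$. The resulting map, denoted by $F_r$ in [5], and its Jacobian are

$$F(x)=(M+I)x+(M-I)\varphi(x)+q,\qquad J(x)=M+I+(M-I)\operatorname{diag}\big(\varphi'(x)\big). \tag{2.1}$$

The vector $J(x)^TF(x)$ is the gradient of the merit function $\frac12\|F(x)\|^2$. We put

$$L=\|M+I\|+\|M-I\|,\qquad K=e^{r/2}\|M-I\|.$$

## 3. The method

The following standard estimate contains everything we use about $F$.

**Lemma 3.1.** *For all $x,s\in\mathbb R^n$, we have $\|J(x)\|\le L$ and*

$$\|F(x+s)\|^2\le\|F(x)\|^2+2F(x)^TJ(x)s+\big(L^2+K\|F(x)\|\big)\|s\|^2. \tag{3.1}$$

*Proof.* Since $|\varphi'|\le1$, we have $\|J\|\le L$ everywhere. Hence $v=F(x+s)-F(x)$ satisfies $\|v\|\le L\|s\|$. Since $0<\varphi''=e^{-r}/\varphi^3\le e^{r/2}$, Taylor's formula in each coordinate gives $v-J(x)s=(M-I)h$ with $|h_i|\le\frac12e^{r/2}s_i^2$. Thus $\|v-J(x)s\|\le\frac12K\|s\|^2$. Insert these two bounds in $\|F(x+s)\|^2=\|F(x)\|^2+2F(x)^Tv+\|v\|^2$. $\square$

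For an iterate $x_k$, write

$$F_k=F(x_k),\qquad J_k=J(x_k),\qquad f_k=\|F_k\|,\qquad g_k=J_k^TF_k.$$

**Algorithm 3.1** (Huang and Ma [5]).

**Step 0.** Choose $x_0\in\mathbb R^n$, $\varepsilon\ge0$, $\mu,\sigma_1,\sigma_2>0$, $\omega,\rho\in(0,1)$, and numbers $\eta_k\ge0$ with $\eta:=\sum_{k\ge0}\eta_k<\infty$. Start with $k=0$.

**Step 1.** Evaluate $F_k$ and $J_k$.

**Step 2.** Stop if $\|g_k\|\le\varepsilon$. Otherwise put

$$\lambda_k=\begin{cases}\mu f_k^{1/f_k},&f_k\ge1,\\ \mu f_k,&f_k<1.\end{cases} \tag{3.2}$$

**Step 3.** Put $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k$.

**Step 4.** If $\|F(x_k+d_k)\|\le\omega f_k$, put $\alpha_k=1$ and skip Step 5.

**Step 5.** Let $\alpha_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which

$$\|F(x_k+td_k)\|^2+\sigma_1t^2\|d_k\|^2+\sigma_2t^2f_k^2\le(1+\eta_k)f_k^2. \tag{3.3}$$

**Step 6.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

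**Remark 3.1.** In [5, (3.10)], the right-hand side of the test in Step 4 is printed as $\omega d_k$, which is a vector. The proofs of [5, Lemmas 4.2 and 4.3] use the test as a contraction of the residual norm, and we have stated it accordingly. We also allow $\varepsilon=0$ and $\eta_k=0$, whereas [5] takes these numbers to be positive.

## 4. Convergence analysis

We use four constants, none of which depends on $k$ or $\varepsilon$:

$$B=\max\{1,e^{\eta/2}f_0\},\qquad \sigma=\min\{\sigma_2,1-\omega^2\},$$

$$\Lambda=L^2+\mu B,\qquad H=B\Big(1+\sigma_2+\frac{\sigma_1+L^2+KB}{\mu}\Big).$$

The next two lemmas are the two halves of (1.3).

**Lemma 4.1.** *If Algorithm 3.1 has generated $x_0,\dots,x_N$, then $f_k\le B$ for $0\le k\le N$, and*

$$\sigma\sum_{k<N}(\alpha_kf_k)^2\le(1+\eta)B^2. \tag{4.1}$$

*Proof.* Whether $\alpha_k$ comes from Step 4 or from Step 5, the choice of $\sigma$ gives

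$$f_{k+1}^2\le(1+\eta_k)f_k^2-\sigma(\alpha_kf_k)^2.$$

In particular $f_{k+1}^2\le e^{\eta_k}f_k^2$, so $f_k\le B$ for all $k\le N$. Therefore $\sigma(\alpha_kf_k)^2\le f_k^2-f_{k+1}^2+\eta_kB^2$, and summation gives (4.1). $\square$

**Lemma 4.2.** *If Algorithm 3.1 reaches $x_k$ and does not stop there, then $\alpha_k$ is well defined and*

$$\alpha_kf_k\ge\frac{\rho}{\Lambda H}\,\|g_k\|^2. \tag{4.2}$$

*Proof.* We drop the index $k$. Since $g\ne0$, we have $0<f\le B$. By (3.2), $\lambda$ lies between $\mu\min\{1,f\}$ and $\mu f$, so

$$\mu f/B\le\lambda\le\mu B.$$

The eigenvalues of $J^TJ+\lambda I$ thus lie in $(0,\Lambda]$. Moreover, $d$ minimizes $s\mapsto\|F+Js\|^2+\lambda\|s\|^2$, whose value at $s=0$ is $f^2$. These two facts give, respectively,

$$g^Td\le-\frac{\|g\|^2}{\Lambda},\qquad \|d\|^2\le\frac{f^2}{\lambda}\le\frac{Bf}{\mu}. \tag{4.3}$$

Apply (3.1) with $s=td$, and use (4.3) and $f\le B$. For every $t>0$ we obtain

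$$\|F(x+td)\|^2+\sigma_1t^2\|d\|^2+\sigma_2t^2f^2\le f^2-\frac{2t}{\Lambda}\|g\|^2+Ht^2f.$$

Hence (3.3) holds for every $t\in(0,t^*]$, where

$$t^*=\frac{\|g\|^2}{\Lambda Hf}\le\frac{L^2}{\Lambda}\cdot\frac fH\le1.$$

The interval $(\rho t^*,t^*]$ contains one of the numbers $1,\rho,\rho^2,\dots$. So Step 5, if it is executed, returns some $\alpha>\rho t^*$. The value $\alpha=1$ from Step 4 satisfies the same inequality. This proves (4.2). $\square$

**Theorem 4.1.** *Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $r>0$ be arbitrary. For every choice of the data in Step 0, Algorithm 3.1 is well defined, and whenever it has generated $x_0,\dots,x_N$,*

$$\sum_{k<N}\|J_k^TF_k\|^4\le C:=\frac{(1+\eta)B^2\Lambda^2H^2}{\sigma\rho^2}. \tag{4.4}$$

*Consequently, the algorithm either stops after finitely many iterations or satisfies*

$$\lim_{k\to\infty}\|J_k^TF_k\|=0.$$

*If $\varepsilon>0$, it stops after at most $C\varepsilon^{-4}$ iterations.*

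*Proof.* By Lemma 4.2, each iteration either stops or produces the next iterate. Substituting (4.2) into (4.1) gives (4.4). On an infinite run the series $\sum_k\|g_k\|^4$ therefore converges, so $g_k\to0$. Finally, every term of the sum in (4.4) exceeds $\varepsilon^4$, so $N\varepsilon^4\le C$. $\square$

## 5. Conclusions

The global convergence theorem of Huang and Ma follows from two estimates on the single quantity $\alpha_k\|F_k\|$. The acceptance tests make it square summable, and backtracking keeps it above a fixed multiple of $\|J_k^TF_k\|^2$. The same argument replaces the lower limit in (1.2) by a limit, gives an explicit iteration bound, and covers the monotone choice $\eta_k=0$.

As in [5], the conclusion concerns stationarity of the smoothed merit function for a fixed $r$. It does not assert that the iterates converge or that (1.1) has a solution. The constant $C$ depends on $r$, and we do not claim that the exponent 4 is optimal.
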